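# A Short Proof of the Binary Search for Kalai-Smorodinsky Solutions among Weighted-Sum Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Nguyen, Nguyen and Vu proposed a weakly polynomial binary search for the Kalai-Smorodinsky (KS) solutions of the Bi-objective Spanning Tree Problem with positive integer weights. We give a short proof of its correctness, for the same algorithm and the same tolerance. The two trees held at the end of the search are optimal for one common weighted sum, and the signs of an affine function then rule out every competitor. The proof also permits a larger tolerance, for which the bound on the number of iterations does not depend on the size of the graph. As in the original proof, the candidates are the points returned by a weighted-sum solver, and we allow any fixed tie-breaking rule that returns efficient points. With lexicographic tie-breaking, the candidates are exactly the extreme supported points. If all non-extreme supported points are admitted too, we show that the original statement is false and that the problem is NP-hard.

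**Keywords:** Minimum spanning tree · Bi-objective optimization · Kalai-Smorodinsky solution · Binary search

## 1 Introduction

In the Bi-objective Spanning Tree Problem (BSTP), every edge of a graph has a cost and a time, and one wants a spanning tree for which both totals are small. There can be exponentially many efficient pairs of totals [6], so it is natural to ask for a single compromise. The Kalai-Smorodinsky (KS) rule [7, 9] normalizes the two objectives and minimizes the larger one.

Nguyen, Nguyen, Nguyen and Vu [10] compute this compromise by bisection on the coefficient of a weighted sum, with one Minimum Spanning Tree (MST) computation per step. Their main result [10, Theorem 2] asserts that logarithmically many steps give the KS solution(s). The proof relies on three preliminary results:

- a description of the KS solutions through two neighbouring supported points;
- a monotonicity lemma;
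- a stopping theorem, proved by a case analysis on three points, using nested bounds on ratios, an integrality argument and a product estimate.

We prove the theorem without these results. We only need to know that the last two trees are optimal for a common coefficient. Each tree is optimal on an interval whose endpoints are fractions with small denominators, so two such intervals that come close enough must meet (Lemma 1). Three signs of one affine function then finish the proof (Theorem 1). We never have to order the supported points or determine what lies between the two trees.

One point of the statement needs care. In [10], KS solutions are defined over all supported points, but the proofs identify this set with the points obtained by taking one solution of each weighted-sum problem. The two sets can differ when three supported points are collinear. We prove the theorem for the second set, under any fixed rule for choosing an efficient solution. This includes the first set whenever every supported point is extreme. For the first set in general the theorem is false, and no polynomial algorithm can replace it unless P = NP (Proposition 1).

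Section 2 reviews related work and fixes the definitions. Section 3 contains the algorithm and its proof. Section 4 draws two computational consequences, and Section 5 concludes.

## 2 Kalai-Smorodinsky solution for BSTP

### 2.1 Weighted sums: A literature review

The ingredients of our proof are classical. A parametric MST can change only where two edge weights tie. This observation underlies Chandrasekaran's algorithm for ratio spanning trees [4], and a multi-objective form appears in [5, Lemma 1]. The interval of coefficients for which a given solution is optimal is also a standard object; see [3, Lemma 3.2].

The closest precedent is the Lagrangian approach to the constrained MST problem [1, 11]. It uses two trees that are optimal for one multiplier and lie on opposite sides of a budget. Stopping a bisection because fractions with bounded denominators are far apart is a familiar device, which [10] applies to ratios formed from three trees. Our contribution is to combine these ideas into a shorter proof.

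One can also enumerate all extreme supported points in polynomial time [3, 5, 6] and select the best. That argument neither verifies the binary search nor gives a logarithmic number of MST computations.

### 2.2 KS solution for BSTP

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and $m$ edges. We assume $n\ge 3$, since otherwise there is only one spanning tree. Every edge $e$ has a positive integer cost $c_e$ and a positive integer time $t_e$. Put

$$D=(c_{\max}-c_{\min})+(t_{\max}-t_{\min}),$$

where the maxima and minima are taken over the edges.

The *point* of a spanning tree is $z=(P_z,Q_z)$. Here $P_z$ is its total cost minus the least possible total cost, and $Q_z$ is defined likewise for time. A point is *efficient* if no other point is at most as large in both coordinates. For $\alpha\in[0,1]$, write

$$\ell_\alpha(z)=(1-\alpha)P_z+\alpha Q_z,\qquad w_\alpha(e)=(1-\alpha)c_e+\alpha t_e .$$

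A point is *$\alpha$-optimal* if it minimizes $\ell_\alpha$, that is, if its tree is an MST for $w_\alpha$. An efficient point is *supported* if it is $\alpha$-optimal for some $\alpha$. It is *extreme supported* if it is moreover a vertex of the convex hull of all points.

A *solver* assigns to each rational $\alpha\in[0,1]$ an efficient $\alpha$-optimal point $s(\alpha)$, together with a tree attaining it. Any deterministic MST algorithm will do for $0<\alpha<1$, where efficiency is automatic. At $\alpha=0$ and $\alpha=1$, ties are broken by the other objective. We denote by $\mathcal R$ the set of all values of $s$.

We have $s(0)=(0,Q_{\max})$ and $s(1)=(P_{\max},0)$, where $(P_{\max},Q_{\max})$ is the Nadir point. If $s(0)=s(1)$, this is the only efficient point and it is the KS solution by convention. Otherwise $P_{\max},Q_{\max}>0$.

**Definition 1 ([9, 10]).** A *KS solution over* a nonempty set $X$ of points is a point of $X$ that minimizes

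$$\rho(z)=\max\{P_z/P_{\max},\ Q_z/Q_{\max}\}.$$

With $\tau=P_{\max}/Q_{\max}$, we have

$$\rho(z)=Q_z/Q_{\max}\ \text{ if } P_z\le\tau Q_z,\qquad \rho(z)=P_z/P_{\max}\ \text{ if } P_z\ge\tau Q_z. \tag{1}$$

We shall take $X=\mathcal R$. The rest of this section explains that choice and is not used in the proof of Theorem 1.

Every point of $\mathcal R$ is supported. Every extreme supported point is the only $\alpha$-optimal point for an open interval of coefficients, so it belongs to $\mathcal R$. Hence, if all supported points are extreme, $\mathcal R$ is the whole supported set for every solver.

On any instance, $\mathcal R$ can be made equal to the set of extreme supported points. For $\alpha>0$, run Kruskal's algorithm and break ties in $w_\alpha$ by $c$. This order sorts $w_\alpha+\delta c$ for all small $\delta>0$. The result is therefore the $\alpha$-optimal point with least $P$, which is a vertex.

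It remains to see why $X$ cannot in general be the whole supported set. We use the usual reduction from PARTITION; for the hardness of closely related problems, see [1, 6].

**Proposition 1.** *Finding a KS solution over all supported points is NP-hard. Moreover, there is an instance on which, for every solver, some such solution lies outside $\mathcal R$.*

*Proof.* Take positive integers $d_1,\dots,d_k$ with sum $A$, and glue $k$ triangles at one node. In triangle $i$, give two edges the weights $(1+d_i,1)$ and the third edge the weights $(1,1+d_i)$. A spanning tree omits one edge of each triangle, and triangle $i$ contributes either $(d_i,0)$ or $(0,d_i)$ to its point.

The points are thus $(\sigma,A-\sigma)$, where $\sigma$ ranges over the subset sums. All of them are $\frac12$-optimal, hence supported. The least value of $\rho$ equals $\frac12$ exactly when $A/2$ is a subset sum, and deciding this is NP-complete [8].

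For $(d_1,d_2,d_3)=(1,1,1)$, the KS solutions are $(1,2)$ and $(2,1)$. Each is $\alpha$-optimal only for $\alpha=\frac12$, so $\mathcal R$ contains at most one of them. ∎

## 3 Algorithm for finding KS solution(s)

### 3.1 Algorithm construction

The search of [10] maintains an interval $[a,b]$ such that $u=s(a)$ and $v=s(b)$ lie on opposite sides of the Utopia-Nadir line $P=\tau Q$. It halves the interval until its length is below a tolerance $\epsilon$. It then calls the solver once more, at the coefficient for which $u$ and $v$ have equal weighted sums. The tolerance used in [10] is

$$\epsilon_0=\frac{4}{\big((n-1)(c_{\max}+t_{\max})\big)^2}.$$

We need only $\epsilon D^2\le1$. This holds strictly for $\epsilon_0$, because $n\ge3$ and $D<c_{\max}+t_{\max}$.

### 3.2 Algorithm statement and proof

The only outside result we use is the textbook optimality condition [2, Theorem 13.1]: *a spanning tree $T$ is minimum for weights $w$ if and only if $w(e)\le w(g)$ whenever $e\in T$, $g\notin T$ and $T-e+g$ is a spanning tree.*

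**Lemma 1.** *Let $D\ge1$ and $0\le a<b\le1$, with $b-a<1/D^2$. If $u$ is $a$-optimal and $v$ is $b$-optimal, then both are $\gamma$-optimal for some $\gamma\in[0,1]$.*

*Proof.* Each inequality $w_\alpha(e)\le w_\alpha(g)$ has the form $p+q\alpha\le0$, where $p=c_e-c_g$ and $q=(t_e-t_g)-(c_e-c_g)$ are integers and $|q|\le D$. By the optimality condition, the coefficients in $[0,1]$ for which the tree of $u$ is minimum form a closed interval whose endpoints are fractions with denominator at most $D$. The same holds for $v$.

These intervals contain $a$ and $b$, respectively. If they were disjoint, their facing endpoints would be two distinct such fractions in $[a,b]$. But two such fractions differ by at least $1/D^2>b-a$. ∎

The following is Algorithm 1 of [10], with its recursive procedure written as a loop. Every point is stored and returned with its tree.

---

**Algorithm 1** Binary search for KS solution(s) [10]

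**Input:** $G$, $c$, $t$ and a tolerance $\epsilon\in(0,1]$.

1. Set $(a,u)\leftarrow(0,s(0))$ and $(b,v)\leftarrow(1,s(1))$. If $u=v$, return $u$.
2. While $b-a\ge\epsilon$, set $\alpha\leftarrow(a+b)/2$ and $y\leftarrow s(\alpha)$, and then:
   - if $P_y=\tau Q_y$, return $y$;
   - if $P_y>\tau Q_y$, set $(b,v)\leftarrow(\alpha,y)$;
   - if $P_y<\tau Q_y$, set $(a,u)\leftarrow(\alpha,y)$.
3. Set $\gamma\leftarrow\dfrac{P_v-P_u}{(P_v-P_u)+(Q_u-Q_v)}$ and $y\leftarrow s(\gamma)$. If $P_y\ge\tau Q_y$, set $v\leftarrow y$. Otherwise set $u\leftarrow y$.
4. Return whichever of $u,v$ has the smaller value of $\rho$, or both if the values are equal.

---

**Theorem 1.** *Fix any solver, and let $\epsilon\in(0,1]$ satisfy $\epsilon D^2\le1$. Algorithm 1 returns exactly the KS solutions over $\mathcal R$. It performs at most $\lfloor\log_2(1/\epsilon)\rfloor+1$ halvings, with one MST computation each, and at most three further MST computations. In particular, with $\epsilon=\epsilon_0$ and a polynomial-time solver, it finds these solutions in weakly polynomial time.*

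*Proof.* A point returned in Step 1 is the only efficient point. If Step 2 returns $y$, then by (1) any point $z$ with $\rho(z)\le\rho(y)$ is at most $y$ in both coordinates. As $y$ is efficient, $z=y$, so $y$ is the unique KS solution.

Otherwise the loop ends with $P_u<\tau Q_u$, $P_v>\tau Q_v$ and $b-a<1/D^2$. By Lemma 1, $u$ and $v$ are optimal for a common coefficient. They are distinct and efficient, so $P_v-P_u$ and $Q_u-Q_v$ are nonzero and have the same sign. Hence the number $\gamma$ of Step 3 lies in $(0,1)$ and is the only solution of $\ell_\gamma(u)=\ell_\gamma(v)$. It must be the common coefficient. After Step 3 we therefore have

$$u,v\text{ are }\gamma\text{-optimal},\qquad s(\gamma)\in\{u,v\},\qquad P_u\le\tau Q_u,\qquad P_v\ge\tau Q_v .$$

Let $z=s(\alpha)$ be any KS solution over $\mathcal R$. From $\rho(z)\le\rho(u)$, $\rho(z)\le\rho(v)$ and (1), we get $Q_z\le Q_u$ and $P_z\le P_v$. If $\alpha=\gamma$, then $z\in\{u,v\}$. If $\alpha<\gamma$, the affine function $h(\beta)=\ell_\beta(z)-\ell_\beta(u)$ satisfies

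$$h(\alpha)\le0,\qquad h(\gamma)\ge0,\qquad h(1)=Q_z-Q_u\le0 .$$

Since $\alpha<\gamma<1$, it vanishes identically, and so $z=u$. If $\alpha>\gamma$, the same argument for $\ell_\beta(z)-\ell_\beta(v)$ at $0<\gamma<\alpha$ gives $z=v$. All KS solutions thus lie in $\{u,v\}\subseteq\mathcal R$, and Step 4 returns exactly them.

After $k$ halvings we have $b-a=2^{-k}$, which gives the stated count. Every coefficient used has denominator at most $\max\{2/\epsilon,\ P_{\max}+Q_{\max}\}$. For $\epsilon=\epsilon_0$, all numbers therefore have polynomial length. ∎

## 4 Computational consequences

**Number of iterations.** For $\epsilon=\epsilon_0$, our bound on the halvings equals the bound

$$\big\lceil 2\log_2\big((n-1)(c_{\max}+t_{\max})\big)-2\big\rceil$$

of [10], unless $1/\epsilon_0$ is a power of two. In that case the test $b-a\ge\epsilon$ makes the original algorithm itself perform up to one more halving than is counted there.

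When $D\ge1$, Theorem 1 also allows $\epsilon=1/D^2$. Then $\lfloor2\log_2D\rfloor+1$ halvings suffice. This number is independent of $n$, and it never exceeds the bound of [10], because $D^2<1/\epsilon_0$.

For example, the experiments of [10] use costs in $[20,30]$ and times in $[1,10]$, and report between 22 and 29 iterations. For integer weights in these ranges, $D\le19$. Nine halvings, and hence twelve MST computations in total, are enough for every $n$.

**A strongly polynomial variant.** In the spirit of [4], one can search among the ties directly. Let $B$ consist of $0$, $1$ and every $\alpha\in(0,1)$ at which two edges with different pairs $(c_e,t_e)$ have equal weight $w_\alpha$. Then $|B|\le\binom m2+2$. Sort $B$, insert the midpoints of consecutive elements, and let Step 2 bisect the resulting list until $a$ and $b$ are adjacent in it.

The final interval $[a,b]$ contains only one element of $B$. The facing endpoints in the proof of Lemma 1 would be two such elements, so the conclusion of that lemma still holds. The correctness proof of Theorem 1 then applies unchanged. This variant finds the KS solutions over $\mathcal R$ with $O(\log m)$ MST computations and $O(m^2\log m)$ other arithmetic operations and comparisons, all on numbers of polynomial length.

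## 5 Conclusion

The binary search of [10] finds the KS solutions among the points returned by the solver because its last two trees are optimal for one coefficient and lie on opposite sides of the Utopia-Nadir line. This replaces the three preliminary results of the original proof and yields a larger admissible tolerance. The result covers the extreme supported points of every instance, and Proposition 1 shows that it does not extend to all supported points in general.
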